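\documentclass[1p]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ABC}{\prescript{ABC}{0}{\mathcal{D}}^{\alpha}_{t}}
\newcommand{\EXT}{\prescript{}{0}{\widetilde{\mathcal{D}}}^{\alpha}_{t}}

\begin{document}

\begin{frontmatter}
\title{An Elementary Proof of the Lyapunov Stability Theorem for Fractional Systems with Mittag-Leffler Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mart\'inez-Fuentes and Delf\'in-Prieto gave a Lyapunov criterion for the Mittag-Leffler stability of systems with the Atangana-Baleanu derivative of order $0<\alpha<1$. We prove their theorem with one limit and one integration, using only that the kernel is continuous and is positive at the origin. The proof shows that in the setting of the theorem, where solutions are absolutely continuous, the hypotheses admit only the zero solution. We therefore also treat the extension of the derivative obtained by integration by parts, which admits nonzero solutions with an initial jump. For locally bounded measurable solutions in this sense we obtain the same decay estimate at all positive times, with the same constants. Neither proof uses the Laplace transform or a quoted theorem on the sign of a Mittag-Leffler function.
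\end{abstract}
\end{frontmatter}

\section{Introduction}

Fractional derivatives describe processes whose evolution depends on their whole past. In the Caputo derivative, the past is weighted by a singular power of the elapsed time. Atangana and Baleanu \cite{AB} replaced this weight by a Mittag-Leffler function, which is bounded. The resulting operator is known as the ABC derivative.

For Caputo systems, the direct method of Lyapunov and the notion of Mittag-Leffler stability were developed by Li, Chen and Podlubny \cite{LCP}. Decay and stability results based on comparison with scalar equations can be found in \cite{VZ,TT}, and Lyapunov functions with general class-$\mathcal{K}$ bounds are treated in \cite{SZ}.

Mart\'inez-Fuentes and Delf\'in-Prieto \cite[Theorem 4.1]{MD} carried the criterion of \cite{LCP} over to ABC systems and based their design of observers on it. Their proof adds a slack function to the Lyapunov inequality, takes the Laplace transform, splits the result into three terms and inverts each of them. Two terms are then discarded. This last step requires the nontrivial fact that the two-parameter function $E_{\alpha,\alpha}$ is nonnegative on the negative real axis.

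A separate line of work concerns the initial time. Al-Refai \cite{AR} and Diethelm, Garrappa, Giusti and Stynes \cite{DGGS} showed that the ABC derivative vanishes there, which restricts the possible initial values. The earlier result closest to ours is the comparison principle \cite[Lemma 3.1]{AR}. Applied to a Lyapunov function that is of class $H^1$ along a solution, it already forces that solution to be zero, and so gives another route to the criterion. Its proof passes through an estimate of the derivative at a maximum point. That estimate needs the sign of the derivative of the kernel, which is taken from the spectral integral representation of $E_\alpha(-t^\alpha)$.

The purpose of this paper is to prove the criterion without either set of tools. Our first step, the passage to the initial time, is that of \cite{AR,DGGS}. The simplification comes next: because a Lyapunov function is nonnegative, a single integration finishes the argument. Section \ref{sec:main} contains this proof, which covers the full statement of \cite[Theorem 4.1]{MD} and its explicit bound.

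The transform calculation in \cite{MD} also makes sense for solutions that jump at the initial time, and for these its conclusion is not degenerate. Section \ref{sec:jump}, whose proofs are independent of Section \ref{sec:main}, establishes this version as well. All the information it needs about the kernel, including its sign and monotonicity, is derived from Euler's beta integral.

\section{The Fractional Derivative with Mittag-Leffler Kernel}

This section fixes the notation. Throughout, $0<\alpha<1$, $0<T\leq\infty$, and $B(\alpha)>0$ is a normalization constant. The initial time is $0$, as in the proof given in \cite{MD}; any other initial time is reduced to this one by translation. We write
\[
(y\ast z)(t)=\int_0^t y(t-\tau)z(\tau)\,d\tau,
\qquad
E_\alpha(\zeta)=\sum_{j=0}^{\infty}\frac{\zeta^j}{\Gamma(\alpha j+1)},
\]
and
\[
c=\frac{B(\alpha)}{1-\alpha},\qquad \mu=\frac{\alpha}{1-\alpha},\qquad k(t)=E_\alpha(-\mu t^\alpha).
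\]
The power series converges everywhere, so $k$ is continuous on $[0,\infty)$, and $k(0)=1$.

\begin{definition}[\cite{AB}]\label{def:ABC}
Let $y$ be locally absolutely continuous on $[0,T)$. Its ABC derivative is
\begin{equation}\label{eq:ABC}
\ABC y(t)=c\,(k\ast y')(t).
\end{equation}
\end{definition}

In \cite{MD}, the function $y$ is required to be differentiable on a closed interval and to have an integrable derivative. Such functions are absolutely continuous, so Definition \ref{def:ABC} includes them.

\section{Nonlinear Systems and Mittag-Leffler Stability}

We now describe the systems under study. Let $\Omega\subset\mathbb{R}^n$ be a domain containing the origin, and consider
\begin{equation}\label{eq:system}
\ABC x(t)=f(t,x(t)),\qquad 0<t<T,
\end{equation}
where $f:[0,\infty)\times\Omega\to\mathbb{R}^n$ satisfies $f(t,0)=0$, so that $x=0$ is an equilibrium. A \emph{solution} is a locally absolutely continuous function $x:[0,T)\to\Omega$ that satisfies \eqref{eq:system}. The continuity and Lipschitz conditions placed on $f$ in \cite{MD} will not be needed.

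\begin{definition}[\cite{LCP,MD}]\label{def:ML}
The equilibrium $x=0$ is \emph{Mittag-Leffler stable} if there are constants $\lambda,d>0$ and a locally Lipschitz function $m:\Omega\to[0,\infty)$ with $m(0)=0$ such that every solution satisfies
\begin{equation}\label{eq:ML}
\norm{x(t)}\leq\bigl[m(x(0))\,E_\alpha(-\lambda t^\alpha)\bigr]^{d},\qquad 0\leq t<T.
\end{equation}
\end{definition}

This is an estimate for the solutions that exist. It does not assert that a solution starts from each point of $\Omega$.

\section{The Direct Method for ABC Systems}\label{sec:main}

In this section we state the criterion of \cite[Theorem 4.1]{MD}, together with the bound obtained there, and prove it directly from \eqref{eq:ABC}.

\begin{thm}\label{thm:main}
Let $\alpha_1,\alpha_2,\alpha_3,a,b>0$ and put $\gamma=\alpha_3/(c\,\alpha_2)$. Let $V:[0,\infty)\times\Omega\to\mathbb{R}$ be continuously differentiable, and suppose that along every solution of \eqref{eq:system}
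\begin{align}
\alpha_1\norm{x(t)}^a\leq V(t,x(t))&\leq\alpha_2\norm{x(t)}^{ab}, && 0\leq t<T,\label{eq:H1}\\
\ABC V(t,x(t))&\leq-\alpha_3\norm{x(t)}^{ab}, && 0<t<T.\label{eq:H2}
\end{align}
Then $x=0$ is Mittag-Leffler stable, and every solution satisfies
\begin{equation}\label{eq:bound}
\norm{x(t)}\leq\left[\frac{\alpha_2\norm{x(0)}^{ab}}{\alpha_1(1+\gamma)}\,
E_\alpha\!\left(-\frac{\gamma\mu}{1+\gamma}\,t^\alpha\right)\right]^{1/a}
\end{equation}
for $0\leq t<T$. In fact, every solution is identically zero.
\end{thm}

\begin{proof}
The function $v(t)=V(t,x(t))$ is nonnegative and locally absolutely continuous. Near $0$ the kernel $k$ is bounded and $v'$ is integrable, so $(k\ast v')(t)\to0$ as $t\to0^+$. Thus \eqref{eq:H2} gives $x(0)=0$, and \eqref{eq:H1} gives $v(0)=0$.

Consequently $v=1\ast v'$. Since $k\ast v'\leq0$ by \eqref{eq:H2}, Fubini's theorem yields
\[
k\ast v=1\ast(k\ast v')\leq0 .
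\]
Choose $\delta>0$ such that $k>0$ on $[0,\delta]$. If $v$ vanishes on $[0,s]$, then for $s<t\leq s+\delta$ with $t<T$ this inequality reads
\[
\int_s^t k(t-\tau)\,v(\tau)\,d\tau\leq0 ,
\]
and so the continuous nonnegative function $v$ vanishes on $[0,t]$. Starting from $s=0$ and advancing in steps of length $\delta$, we get $v\equiv0$. By \eqref{eq:H1}, $x\equiv0$. Hence \eqref{eq:bound} holds, and so does \eqref{eq:ML} for any admissible $m,\lambda,d$.
\end{proof}

\begin{rem}
The proof that $x\equiv0$ works for every continuous kernel with $k(0)>0$. It is also unchanged if the three multiples of powers of $\norm{x}$ in \eqref{eq:H1} and \eqref{eq:H2} are replaced by class-$\mathcal{K}$ functions of $\norm{x}$, which is the hypothesis of \cite[Theorem 4.3]{MD}.
\end{rem}

\section{The Direct Method for Solutions with an Initial Jump}\label{sec:jump}

Solutions of ABC equations computed by the Laplace transform need not tend to the prescribed initial value \cite{OJV,DGGS}. In this section we show that \eqref{eq:bound} has an elementary proof for such solutions too.

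By its series, $k$ is continuously differentiable on $(0,\infty)$, with
\begin{equation}\label{eq:near0}
k'(t)\sim-\mu\,t^{\alpha-1}/\Gamma(\alpha)\qquad\text{as }t\to0^+.
\end{equation}
Hence $k$ is locally absolutely continuous on $[0,\infty)$, and we may integrate by parts in \eqref{eq:ABC}. The resulting expression (see \cite[Section 6.1]{DGGS}) contains no derivative of $y$, and Al-Refai and Baleanu \cite{ARB} adopted it as a definition.

\begin{definition}\label{def:ext}
Let $y$ be measurable and locally bounded on $[0,T)$. Its \emph{extended derivative} is
\begin{equation}\label{eq:ext}
\EXT y(t)=c\,\bigl[y(t)-y(0)k(t)+(k'\ast y)(t)\bigr].
\end{equation}
An \emph{extended solution} is a measurable, locally bounded function $x:[0,T)\to\Omega$ that satisfies \eqref{eq:system} with this derivative.
\end{definition}

The derivatives \eqref{eq:ABC} and \eqref{eq:ext} agree on locally absolutely continuous functions. Moreover, if $y$ has exponential order, the Laplace transform of \eqref{eq:ext} is $c\,\hat k(s)[s\hat y(s)-y(0)]$, whether or not $y$ is continuous at $0$. This is the rule with which \cite{MD} computes.

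The next lemma collects what we need about the kernel. For $0<\theta\leq1$, put $k_\theta(t)=E_\alpha(-\theta\mu t^\alpha)=k(\theta^{1/\alpha}t)$.

\begin{lemma}\label{lem:kernel}
For $0<\theta\leq 1$,
\begin{equation}\label{eq:identity}
(1-\theta)\,k'\ast k_\theta=k-k_\theta .
\end{equation}
Moreover, $k>0$ and $k'<0$ on $(0,\infty)$.
\end{lemma}

\begin{proof}
Let $p_j(t)=(-\mu t^\alpha)^j/\Gamma(\alpha j+1)$, so that $k_\theta=\sum_{j\geq0}\theta^jp_j$. The beta integral gives $p_i'\ast p_j=p_{i+j}$ for $i\geq1$ and $j\geq0$. We may convolve the series term by term, because $\int_0^t|p_i'|=\max_{[0,t]}|p_i|=|p_i(t)|$ is summable over $i\geq1$. Therefore
\[
k'\ast k_\theta=\sum_{j\geq1}(1+\theta+\dots+\theta^{j-1})\,p_j ,
\]
and multiplying by $1-\theta$ gives \eqref{eq:identity}.

Now take $\theta=1$ and use $tp_j'=\alpha jp_j$. This gives the first of the following identities, and integration from $0$ to $t$ gives the second:
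\begin{equation}\label{eq:signs}
t\,k'=\alpha\,(k'\ast k),\qquad t\,k=(1-\alpha)(1\ast k)+\alpha\,(k\ast k).
\end{equation}
Since $k(0)=1$, the right side of the second identity would be positive at a first zero of $k$. Hence $k>0$. By \eqref{eq:near0}, $k'$ is negative near $0$, so the right side of the first identity would be negative at a first zero of $k'$. Hence $k'<0$.
\end{proof}

\begin{rem}
The statements of the lemma are classical. Identity \eqref{eq:identity} is a standard convolution formula for Mittag-Leffler functions \cite{GKMR}, and the signs follow from Pollard's complete monotonicity theorem \cite{Pollard}. The first identity in \eqref{eq:signs} is the integral equation for infinitely divisible densities \cite{SvH}, in the case of Pillai's Mittag-Leffler distribution \cite{Pillai}. None of these results is assumed above.
\end{rem}

\begin{thm}\label{thm:jump}
Let the constants be as in Theorem \ref{thm:main}, and let $V:[0,\infty)\times\Omega\to\mathbb{R}$ be continuous and locally Lipschitz in $x$. If \eqref{eq:H1} and \eqref{eq:H2}, with the derivative \eqref{eq:ext}, hold along an extended solution, then this solution satisfies \eqref{eq:bound} for $0<t<T$. If they hold along every extended solution, then $x=0$ is Mittag-Leffler stable in the class of extended solutions.
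\end{thm}

\begin{proof}
The function $v(t)=V(t,x(t))$ is measurable, and it is locally bounded by \eqref{eq:H1}. The hypotheses give $\EXT v\leq-c\gamma v$, that is,
\begin{equation}\label{eq:volterra}
(1+\gamma)\,v\leq v(0)\,k-k'\ast v\qquad\text{on }(0,T).
\end{equation}
Let $\theta=\gamma/(1+\gamma)$ and $w=v(0)k_\theta/(1+\gamma)$. By \eqref{eq:identity},
\[
(1+\gamma)\,w=v(0)\,k-k'\ast w .
\]
Fix $t_1\in(0,T)$, and let $S<\infty$ be the supremum of $\max\{v-w,0\}$ on $(0,t_1]$. Subtracting, and using $-k'>0$ and $k>0$, we find
\[
(1+\gamma)(v-w)\leq(-k')\ast(v-w)\leq(1-k)\,S\leq S\qquad\text{on }(0,t_1].
\]
Thus $(1+\gamma)S\leq S$, so $S=0$. Hence $v\leq w$ on $(0,T)$, and \eqref{eq:H1} turns this into \eqref{eq:bound}.

We also have $v\leq v(0)k_\theta$ on all of $[0,T)$. This gives \eqref{eq:ML} with $m(\xi)=|V(0,\xi)|/\alpha_1$, $\lambda=\theta\mu$ and $d=1/a$. The function $m$ is locally Lipschitz, and $m(0)=0$ by \eqref{eq:H1} applied to the zero solution.
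\end{proof}

\begin{rem}
The restriction to $t>0$ in \eqref{eq:bound} is necessary, and the estimate is attained. To see this, take $\Omega=\mathbb{R}$ and $f(t,x)=-c\gamma x$ with $\gamma>0$. By \eqref{eq:identity}, for each $x_0\in\mathbb{R}$ the function
\[
x(0)=x_0,\qquad x(t)=\frac{x_0}{1+\gamma}\,k_\theta(t)\quad(t>0),\qquad \theta=\frac{\gamma}{1+\gamma},
\]
is an extended solution. It is the only one with this initial value, because the argument that starts from \eqref{eq:volterra} does not use the sign of $v$ to reach $v\leq w$, and so applies to both $x$ and $-x$. The hypotheses of Theorem \ref{thm:jump} hold with $V=|x|$, $a=b=\alpha_1=\alpha_2=1$ and $\alpha_3=c\gamma$. For $x_0\neq0$, \eqref{eq:bound} is an equality at every $t>0$ and fails at $t=0$.
\end{rem}

\section{Conclusion}

The Lyapunov criterion of \cite{MD} follows from the definition of the ABC derivative by one limit and one integration, and among absolutely continuous solutions its hypotheses leave only the zero solution. With the extended derivative, nonzero solutions are possible. The same estimate then holds at all positive times and is sharp. Its proof consists of one convolution formula, obtained from the beta integral, and a comparison of suprema.

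\end{document}
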